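\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cex}{\mathcal{C}_{\mathrm{ex}}}
\newcommand{\Cpt}{\mathcal{C}_{\mathrm{pt}}}
\newcommand{\emp}{\varnothing}

\begin{document}

\title{Platooning with Deadlines at Any Capacity: Switching Curves under Costly Expiration and a Complexity Dichotomy for Time-Varying Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trucks that wait at a highway station can leave in larger platoons, but they pay for the wait and risk missing their deadlines. Gomides et al.\ modelled this trade-off as a Markov decision process with capacity $L$ and deadline $T$, in which a platoon of $\ell$ trucks costs $(1-\ell/L)\gamma$ times the expiration penalty and $\gamma\le1$. They gave monotonicity properties for $L=3$ and, facing an exponential state space, turned to heuristics for larger stations. We determine the structure of the optimal policy for every capacity and horizon, provided $\gamma\le L/(L-1)$. Among the trucks that can still leave in time, only their number and their earliest deadline matter, and a monotone switching curve in these two quantities is optimal. This remains true with unequal deadlines, partial releases, and time-varying arrivals (at most one per slot) modulated by an observed Markov chain. The original model is thereby solved over $N$ slots in $O(NLT)$ operations. For i.i.d.\ arrivals and the same range of $\gamma$, we give an average-optimal policy and its cost explicitly. Finally, for time-varying arrivals, finding an optimal action takes polynomial time if $\gamma\le1$ and is \#P-hard for every fixed rational $\gamma>1$.
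\end{abstract}

\section{Introduction and Motivation}

A truck platoon is a group of trucks that drive closely behind one another to save fuel. One way to form platoons is to collect trucks at a highway station and send them off together. The longer the station waits, the larger the platoon, and the closer each truck comes to its delivery deadline.

Gomides, Kranakis, Lambadaris, Viniotis and Shaikhet~\cite{G} studied this problem for a station of capacity $L$, with Bernoulli arrivals and a common deadline $T$. Their state lists the remaining deadline of every waiting truck. Their main theorem states that, for $L=3$, the optimal action is preserved under certain unit shifts of these deadlines. They assert without proof that this extends to larger $L$, regard exact optimization there as intractable, and leave unequal deadlines and partial releases for future work.

We ask how much of the list of deadlines an optimal controller needs, and for which costs the problem is computationally hard.

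\subsection{Related Work}

Earlier results come from two areas: 1) \emph{platoon formation} and 2) \emph{batch service and shipment consolidation}.

For platoon formation without individual deadlines, a threshold on the number of trucks is shown to be optimal in~\cite{J}, by a one-step look-ahead argument. Such thresholds go back to Ross~\cite{R}. They were recently established for batching with memoryless abandonment in~\cite{WP}. In these models, there are no individual deadlines to track.

The closest result with deadlines is due to Maki\v{s}~\cite{M}. For Poisson arrivals, unlimited capacity and a common hard bound on waiting times, the average cost is minimized by serving when either the queue reaches a control limit or the oldest customer reaches the bound. Thresholds on the remaining time of the most urgent order also appear in~\cite{WKJ}. In both works, deadlines may not be missed, so a later deadline never becomes the earliest one through an expiration.

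When customers who reach their limit may instead be served individually, the later deadlines enter the state. Policies of simple form for that setting are studied in~\cite{B}. In~\cite{HBC}, clearing systems with Markovian input and general delay penalties are analyzed on a tree-structured state space that records the quantities and delays of all outstanding inputs.

\subsection{Novelty and Main Contributions}

As in~\cite{G,B}, and unlike~\cite{M,WKJ}, we allow deadlines to expire. Unlike~\cite{G,HBC}, we obtain a state description of polynomial size. Below, $\gamma$ is the factor that scales dispatch costs relative to the expiration penalty; \cite{G} assumes $\gamma\le1$.

\begin{itemize}
\item For $\gamma\le L/(L-1)$ and all $L$, $T$ and horizons, we prove that a \emph{switching curve} in the number of trucks and the earliest deadline is optimal (Theorem~\ref{thm:main}). The result allows unequal deadlines, partial releases, and time-varying modulated arrivals. It gives an exact polynomial algorithm, and it contains Theorem~1 of~\cite{G} apart from a boundary case in which that statement fails.
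\item For the same range of $\gamma$ and i.i.d.\ arrivals, we give an \emph{explicit average-optimal policy} and its cost (Theorem~\ref{thm:avg}). The policy has the form found by Maki\v{s}, here with finite capacity, random deadlines and optional expiration.
\item For time-varying arrivals, we prove a \emph{complexity dichotomy}: the problem is polynomial for $\gamma\le1$ and \#P-hard for each fixed rational $\gamma>1$ (Theorem~\ref{thm:hard}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:control} describe the model and the control problem. Section~\ref{sec:char} characterizes the optimal policy, Section~\ref{sec:avg} treats the long-run average cost, and Section~\ref{sec:hard} proves the dichotomy. Section~\ref{sec:concl} lists open questions.

\section{Platooning Model}\label{sec:model}

A station has room for $L\ge2$ trucks. Time is slotted, and at most one truck arrives per slot. It brings a deadline between $2$ and $T$, which then drops by one in each slot. A truck whose deadline reaches zero \emph{expires}: it leaves alone and a penalty is paid.

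In each slot, a controller either holds the trucks or releases a platoon. Waiting is charged per truck and slot, and small platoons are penalized. If the station fills while the controller holds, all $L$ trucks are dispatched automatically.

\section{Control Problem Formulation}\label{sec:control}

\subsection{Markov Decision Process (MDP) Formulation}

\subsubsection{States}
A state is a pair $(s,z)$. The multiset $s$ contains the remaining deadlines, which lie in $\{1,\dots,T\}$, and has size $|s|\le L-1$. The \emph{environment} $z$ belongs to a finite set $Z$ and is observed.

Let $d(s)=\min s$, with $d(\emp)=\infty$. Let $\nu(s)$ be the number of deadlines equal to $1$, and let $s^+$ be $s$ with these removed. We call $s$ \emph{live} if $\nu(s)=0$.

\subsubsection{Events}
With $n$ slots to go, the controller first chooses $a\in\{0,1\}$. Then the $\nu(s)$ trucks with deadline $1$ expire, and the other deadlines are decremented. Next, a pair $(e,z')$ is drawn from a given law $P_n(\cdot\mid z)$. Here $z'$ is the next environment, $e=0$ means no arrival, and $e\in\{2,\dots,T\}$ is the deadline of an arriving truck. We write $x=x(s,e)$ for the resulting multiset.

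\subsubsection{Actions}
If $a=1$ (\emph{release}) and $x\ne\emp$, the controller, having seen $x$ and $z'$, sends any nonempty part of $x$ as a platoon. If $a=0$ (\emph{hold}), all trucks stay, except that all are dispatched when $|x|=L$.

\subsubsection{Costs}
Each expiration costs $\Cex>0$. Each truck that stays at the end of a slot costs $\omega>0$. For a given $\gamma>0$, a platoon of $\ell$ trucks costs
\begin{equation}
\Cpt(\ell)=\Bigl(1-\frac{\ell}{L}\Bigr)\gamma\,\Cex,\qquad 1\le\ell\le L.
\end{equation}
In a slot with an automatic dispatch, the waiting charge is $\varphi=L\omega$. There is no terminal cost.

\subsection{Modelling Assumptions}

The \emph{basic model} has $|Z|=1$, with $e=T$ with probability $p\in(0,1)$ and $e=0$ otherwise. Restricted to full releases, it is the model of~\cite{G}. We will see that this restriction changes no value.

The cost formula of~\cite{G} gives $\varphi=L\omega$, whereas one step of the proofs there uses $\varphi=0$. In the basic model we therefore allow both values. We do not need the condition $\ell\omega<\Cpt(\ell)$ imposed in~\cite{G}.

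As in the recursion of~\cite{G}, the action is chosen before the arrival is seen. A controller with advance notice of arrivals is also covered, since that information can be included in $z$.

\section{Expected Cost and Characterization of the Optimal Policy}\label{sec:char}

Let $V_n(s,z)$ be the least expected total cost over $n$ slots. Put
\[
K=\gamma\,\Cex,\qquad \kappa=K/L,\qquad c=\Cex+\kappa .
\]
The condition on which our structural results rest has three equivalent forms:
\begin{equation}\label{eq:cond}
\gamma\le\frac{L}{L-1}\iff \Cpt(1)\le\Cex\iff K\le c .
\end{equation}

As is usual for affine batch costs, we remove the per-truck term. Charge each truck an extra $\kappa$ when it leaves, or at the end of the horizon if it is still waiting. The total of these charges does not depend on the policy. In the resulting \emph{shifted costs}, every platoon costs $K$, every expiration costs $c$, and the optimal value is
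\begin{equation}\label{eq:shift}
U_n(s,z)=V_n(s,z)+\kappa|s|+\kappa\,\E[\text{number of arrivals in the $n$ slots}\mid z].
\end{equation}
Thus $U_0(s,z)=\kappa|s|$. Define
\[
G_n(x,z)=\begin{cases}\omega|x|+U_n(x,z),&|x|<L,\\ \varphi+K+U_n(\emp,z),&|x|=L.\end{cases}
\]
For $n\ge1$, the dynamic programming recursion is
\begin{align}
U_n(s,z)&=c\,\nu(s)+\min\{H_n(s,z),R_n(s,z)\},\\
H_n(s,z)&=\E\,G_{n-1}(x,z'),\\
R_n(s,z)&=\E\bigl[K\mathbf 1\{x\neq\emp\}+\min_r G_{n-1}(r,z')\bigr].\label{eq:R}
\end{align}
Here $r$, the trucks left behind, ranges over the proper sub-multisets of $x$, with $r=\emp$ if $x=\emp$.

Let $\Delta_n=H_n-R_n$. Holding is optimal when $\Delta_n\le0$, and releasing is optimal when $\Delta_n\ge0$. Since $x(s,e)=x(s^+,e)$, for $n\ge1$ we have
\begin{equation}\label{eq:sunk}
U_n(s,z)=c\,\nu(s)+U_n(s^+,z),\qquad \Delta_n(s,z)=\Delta_n(s^+,z).
\end{equation}
It therefore suffices to study live states.

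\subsection{Monotonicity of the Optimal Action}

Write $s\preceq s'$ if $|s|\le|s'|$ and $d(s)\ge d(s')$. This relation ignores every deadline but the earliest.

\begin{theorem}\label{thm:main}
Let $L,T\ge2$ and $\gamma\le L/(L-1)$. The following hold for every $n\ge1$ and $z\in Z$.
\begin{enumerate}
\item[\textbf{a)}] \textbf{Full release:} When a platoon is released, the only optimal choice is to send all trucks.
\item[\textbf{b)}] \textbf{Release before expiration:} If $n\ge2$ and $d(s)=2$, then $\Delta_n(s,z)>0$.
\item[\textbf{c)}] \textbf{Urgency monotonicity:} Let $s\preceq s'$ be nonempty and live. If holding is optimal at $(s',z)$, it is optimal at $(s,z)$. If releasing is optimal at $(s,z)$, it is optimal at $(s',z)$.
\item[\textbf{d)}] \textbf{Switching curve:} There are integers $1\le m_n(2,z)\le\dots\le m_n(T,z)\le L$ such that, for nonempty live $s$,
\[
\Delta_n(s,z)>0\iff |s|\ge m_n(d(s),z).
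\]
\item[\textbf{e)}] \textbf{State reduction:} On live states, $V_n(s,z)$ depends on $s$ only through $|s|$ and $d(s)$. An optimal policy for $N$ slots can be computed in $O(NLT^2|Z|^2)$ arithmetic operations, and in $O(NLT)$ in the basic model.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove by induction on $n\ge0$ that, for all $z$,
\begin{align}
U_n(s,z)&\le U_n(s',z) &&\text{for live } s\preceq s',\label{eq:A}\\
U_n(s,z)&\le K+U_n(\emp,z) &&\text{for live } s,\label{eq:B}\\
U_n(s,z)&\ge U_n(\emp,z) &&\text{for all } s.\label{eq:C}
\end{align}
Properties a)--c) are obtained within the inductive step.

\medskip\noindent\textbf{Base case ($n=0$):}
Since $U_0(s,z)=\kappa|s|\le K$, all three inequalities hold, even for states that are not live.

\medskip\noindent\textbf{Inductive step:}
Assume \eqref{eq:A}--\eqref{eq:C} for $n-1$. Fix $z$, omit it from the notation, and put
\[
b=K+\E\,U_{n-1}(\emp,z').
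\]

\noindent\textbf{\textit{a) Full release.}}
By \eqref{eq:C} and $\omega>0$, the minimum in \eqref{eq:R} is attained only at $r=\emp$. Hence
\begin{equation}\label{eq:b}
R_n(s)=b\ \text{ for nonempty live } s,\qquad R_n(\emp)\le b .
\end{equation}
Also by \eqref{eq:C}, every value of $G_{n-1}(\cdot,z')$ is at least $U_{n-1}(\emp,z')$, so $U_n(\emp)\ge b-K$. Together with \eqref{eq:b}, this gives \eqref{eq:B} for $n$.

\medskip\noindent\textbf{\textit{b) Release before expiration.}}
Let $n\ge2$ and $d(s)=2$. Then $x$ contains a deadline equal to $1$. If $|x|<L$, then \eqref{eq:sunk}, \eqref{eq:C} and \eqref{eq:cond} give
\[
G_{n-1}(x,z')\ge\omega+c+U_{n-1}(\emp,z')>K+U_{n-1}(\emp,z').
\]
If $|x|=L$, then $G_{n-1}(x,z')=\varphi+K+U_{n-1}(\emp,z')$. Taking expectations gives $H_n(s)>b$. The inequality is strict also when $\varphi=0$, because in the basic model $|x|<L$ has probability at least $1-p$.

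\medskip\noindent\textbf{\textit{c) Urgency monotonicity.}}
Let $s\preceq s'$ be live, with $s'\ne\emp$ and $s$ possibly empty. We claim that
\begin{equation}\label{eq:key}
H_n(s')\le b\ \Longrightarrow\ H_n(s)\le H_n(s').
\end{equation}
Suppose $H_n(s')\le b$. By b), either $n=1$ or $d(s)\ge d(s')\ge3$. In the second case, all the multisets $x(s,e)$ and $x(s',e)$ are live. In the first case, the base case does not require them to be live. So in both cases \eqref{eq:A} and \eqref{eq:B} for $n-1$ apply to those of size less than $L$.

For each outcome $(e,z')$, the multisets $x=x(s,e)$ and $x'=x(s',e)$ satisfy $x\preceq x'$. We have $G_{n-1}(x,z')\le G_{n-1}(x',z')$ in each of the following cases:
\begin{itemize}
\item $|x'|<L$, by \eqref{eq:A};
\item $|x|=|x'|=L$, with equality;
\item $|x|<|x'|=L$ and $\varphi=L\omega$, by \eqref{eq:B}.
\end{itemize}
This proves \eqref{eq:key} unless $\varphi=0$ and $|s|<|s'|=L-1$.

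In that remaining case we are in the basic model. Put $y=x(s',0)$. For both $e=0$ and $e=T$, the multiset $x(s,e)$ has at most $L-1=|y|$ elements, and its earliest deadline is at least $d(s')-1=d(y)$. Therefore
\[
H_n(s)\le G_{n-1}(y),\qquad H_n(s')=(1-p)\,G_{n-1}(y)+p\,b .
\]
Now $H_n(s')\le b$ forces $G_{n-1}(y)\le b$, and hence $G_{n-1}(y)\le H_n(s')$. This completes the proof of \eqref{eq:key}.

For nonempty $s$, \eqref{eq:b} and \eqref{eq:key} show that $\Delta_n(s')\le0$ implies $\Delta_n(s)\le0$, and that $\Delta_n(s')<0$ implies $\Delta_n(s)<0$. These are the two assertions of c).

We now close the induction. Inequality \eqref{eq:A} is trivial for $s'=\emp$, so let $s'\neq\emp$. If $H_n(s')>b$, then $U_n(s')=b\ge R_n(s)\ge U_n(s)$. Otherwise, $U_n(s')=H_n(s')\ge H_n(s)\ge U_n(s)$ by \eqref{eq:key}. This proves \eqref{eq:A} for $n$. Then \eqref{eq:C} follows from \eqref{eq:sunk} and $\emp\preceq s^+$.

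\medskip\noindent\textbf{\textit{d) Switching curve.}}
Two live multisets with the same size $k\ge1$ and the same earliest deadline $d$ are related by $\preceq$ in both directions. By c), whether $\Delta_n>0$ therefore depends only on $(k,d)$, and this inequality is preserved when $k$ increases or $d\ge2$ decreases. Let $m_n(d,z)$ be the least $k$ for which it holds, or $L$ if there is none.

\medskip\noindent\textbf{\textit{e) State reduction.}}
The first assertion follows from \eqref{eq:A}, applied in both directions, and \eqref{eq:shift}. For each $n$ and $z$, tabulate $U_n$ at $\emp$ and at the pairs $(k,d)$. From a pair with $d\ge3$, holding leads to $(k,d-1)$ if $e=0$. Otherwise it leads to $(k+1,\min\{d-1,e\})$ or to an automatic dispatch. For $d=2$ and $n\ge2$, the value is $b$. For $n=1$, only sizes matter. There are $O(NLT|Z|)$ entries, and each requires a sum over at most $T|Z|$ outcomes, or two in the basic model. Equation~\eqref{eq:sunk} extends the policy to all states.
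\end{proof}

Informally, a later deadline could matter only after an earlier truck had expired. Under \eqref{eq:cond}, one expiration costs at least as much as emptying the station, so the controller never lets it happen.

\subsection{Limits of Monotonicity}

On live states, the tail, diagonal and dispatch monotonicity of \cite[Theorem~1]{G} are the cases of Property c) with $L=3$, $|s|=|s'|$, and unit shifts in the basic model.

The restriction to live states is not made in~\cite{G}, but it is necessary. Take $L=3$, $T=4$, $p=\frac12$, $\omega=\gamma=1$, $\Cex=60$ and $n=2$. From $\emp$ or $\{3\}$, holding twice costs at most $5$ in the original costs, while releasing costs at least $20$ in expectation. By \eqref{eq:sunk}, holding is strictly optimal at $\{1\}$ and $\{1,3\}$. By Property b), releasing is strictly optimal at $\{2\}$, $\{2,4\}$ and $\{2,3\}$. Thus each of the three properties fails when a deadline equals $1$, and \eqref{eq:sunk} gives the correct rule there.

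The bound on $\gamma$ in Theorem~\ref{thm:main} cannot be raised for any $L\ge3$. Take $\gamma$ slightly above $L/(L-1)$, so that $c<K\le2c$, and let $4\omega<K-c$ and $T=5$. Over five slots, let exactly two trucks arrive: one in the second slot with deadline $3$, and one in the third with deadline $2$. These two incur a shifted cost of at least $\min\{K,2c\}=K$.

From $\{2,5\}$, releasing first thus costs at least $2K$, whereas holding until the third slot costs $c+K+4\omega<2K$. From $\{2,2\}$, holding costs $2\omega+2c+U_4(\emp)$, whereas releasing costs at most $K+U_4(\emp)$. The two states have the same size and earliest deadline, but different optimal actions.

\section{Threshold Policies}\label{sec:avg}

In this section, $|Z|=1$ and the arrivals are i.i.d., with $\Prob(e\ne0)=p\in(0,1)$. The law of the deadlines is arbitrary. For $0\le m\le L$, define a policy with full releases by
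\[
\pi^m(s)=\begin{cases}1,&\text{if } |s^+|\ge m \text{ or } d(s^+)=2,\\0,&\text{otherwise.}\end{cases}
\]
This is a discrete-time version of the policy in~\cite{M}. Started from the empty station, $\pi^L$ is the Deadline heuristic of~\cite{G}.

Consider $\pi^L$ between an arrival to the empty station and the next dispatch. For $1\le k<L$, let $t_k$ be the expected number of these slots in which it holds at a state with $k$ trucks. Put $\rho_i=\Prob(e\ge i+3)$, the probability that a slot brings a truck whose deadline is still at least $3$ after $i$ decrements. Summing over the age $j$ of the first truck gives
\begin{equation}\label{eq:t}
t_k=\text{the coefficient of } y^{k-1}\text{ in }\ \frac1p\sum_{j=0}^{T-3}\rho_j\prod_{i=0}^{j-1}(1-p+\rho_i y).
\end{equation}
All the $t_k$ can be computed in $O(LT)$ operations. In the basic model, \eqref{eq:t} reduces to $t_k=\Prob(\mathrm{Bin}(T-2,p)\ge k)/p$.

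Let $\alpha_k=1$ for $1\le k\le L-2$, and let $\alpha_{L-1}=1-p$. Put $\lambda_0=1$ and $\lambda_k=\alpha_kt_k$ for $1\le k<L$. Finally, define
\begin{equation}\label{eq:g}
\theta_k=\begin{cases}\omega,&k=0,\\(k+p)\omega,&1\le k\le L-2,\\(L-1)\omega+\dfrac{p\varphi}{1-p},&k=L-1,\end{cases}
\qquad\quad
g_m=\frac{K+\sum_{k<m}\lambda_k\theta_k}{1/p+\sum_{k<m}\lambda_k}.
\end{equation}

\begin{theorem}\label{thm:avg}
Let the arrivals be i.i.d.\ and $\gamma\le L/(L-1)$. Let $m^\star$ be the least $m\in\{0,\dots,L-1\}$ with $\theta_m>g_m$, or $L$ if there is none.
\begin{enumerate}
\item[\textbf{f)}] \textbf{Optimal cost:} $V_N(\emp)=N(g_{m^\star}-p\kappa)+O(1)$ as $N\to\infty$.
\item[\textbf{g)}] \textbf{Optimal threshold:} From the empty station, the expected $N$-slot cost of $\pi^{m^\star}$ exceeds $V_N(\emp)$ by at most a constant independent of $N$. In particular, $\pi^{m^\star}$ minimizes the long-run average cost among all policies.
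\end{enumerate}
\end{theorem}

\begin{proof}
Write $m=m^\star$ and $g=g_m$. If $m\ge1$, then $g$ is a weighted average of $g_{m-1}$ and $\theta_{m-1}\le g_{m-1}$, so $\theta_{m-1}\le g$. As $\theta_k$ is nondecreasing in $k$,
\begin{equation}\label{eq:sign}
\theta_k\le g\ \text{ for } k<m,\qquad \theta_k>g\ \text{ for } m\le k<L.
\end{equation}

\noindent\textbf{Relative values:}
Define $J$ on nonempty live multisets of size at most $L$. Let $J(s)=0$ if $|s|\ge m$ or $d(s)=2$. Otherwise, with $k=|s|$, let
\[
J(s)=\alpha_k(g-\theta_k)+\E\,J(x(s,e)).
\]
The recursion terminates because the earliest deadline decreases, and $J\ge0$ by \eqref{eq:sign}.

The number of trucks does not decrease before a dispatch, so $\pi^m$ and $\pi^L$ hold in the same slots at each size below $m$. Unrolling the recursion and rearranging \eqref{eq:g} give, respectively,
\begin{equation}\label{eq:id}
\bar J:=\E[J(\{e\})\mid e\ne0]=\sum_{1\le k<m}\lambda_k(g-\theta_k),\qquad
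K-\frac gp=\sum_{0\le k<m}\lambda_k(g-\theta_k).
\end{equation}
Put $h(\emp)=0$ and $h(s)=K-g-J(s)$ for nonempty live $s$. For holding and for full release, let
\[
\Gamma(s,a)=\E[\text{shifted cost of the slot}+h(\text{next state})]-g-h(s).
\]
We consider all live $s$ and both actions, except holding when $d(s)=2$. We show that $\Gamma\ge0$, with equality for $a=\pi^m(s)$.

\medskip\noindent\textbf{Case 1: $|s|=k\ge1$.}
We have $\Gamma(s,1)=J(s)\ge0$, with equality when $\pi^m$ releases. If $d(s)\ge3$, then
\[
\Gamma(s,0)=\alpha_k(\theta_k-g)-\E\,J(x)+J(s).
\]
For $k\le L-2$, this holds because the expected waiting cost is $\theta_k$. For $k=L-1$, the expectation in $\Gamma$ equals
\[
(1-p)\bigl[(L-1)\omega+K-g-J(x(s,0))\bigr]+p(\varphi+K),
\]
which gives the same formula. Hence $\Gamma(s,0)=0$ if $k<m$. If $k\ge m$, the $J$ terms vanish, and $\Gamma(s,0)>0$ by \eqref{eq:sign}.

\medskip\noindent\textbf{Case 2: $s=\emp$.}
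Here
\[
\Gamma(\emp,1)=p\,(K-g/p),\qquad \Gamma(\emp,0)=p\bigl[(K-g/p)-(g-\omega)-\bar J\bigr].
\]
If $m\ge1$, then \eqref{eq:sign} and \eqref{eq:id} give $\Gamma(\emp,0)=0\le\Gamma(\emp,1)$. If $m=0$, they give $\Gamma(\emp,1)=0<p(\omega-g)=\Gamma(\emp,0)$.

\medskip\noindent\textbf{Conclusion:}
Summing $\Gamma=0$ along a trajectory shows that $\pi^m$ has expected shifted cost $Ng+O(1)$. By Properties a) and b), an optimal $N$-slot policy started at $\emp$ uses only the state--action pairs above during its first $N-1$ slots. Summing $\Gamma\ge0$ therefore gives $U_N(\emp)\ge Ng-O(1)$. Subtracting $Np\kappa$, as in \eqref{eq:shift}, proves f) and g).
\end{proof}

As an illustration, take the largest scenario of~\cite{G}: $T=100$, $p=0.3$, $\Cex=100$, $\omega=1.5$, $\gamma=0.8$ and $20\le L\le100$. Computing the optimal policy was reported there to be infeasible. Equation~\eqref{eq:g} gives, to two decimals,
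\[
\begin{array}{c|cccccc}
m&0&1&2&3&4&5\\\hline
\theta_m&1.50&1.95&3.45&4.95&6.45&7.95\\
g_m&24.00&18.81&11.48&9.05&8.09&7.78
\end{array}
\]
Hence $m^\star=5$ for all these capacities, and the optimal average cost is approximately $7.78-24/L$.

\section{Complexity Analysis}\label{sec:hard}

Fix a rational $\gamma>0$ and normalize $\Cex=1$. An instance of $\textsc{Hold}_\gamma$ consists of $L$, $T$ and $N$ in unary, a rational $\omega>0$ and rational laws $P_1,\dots,P_N$ in binary, and a state $(s,z)$. The question is whether $\Delta_N(s,z)\le0$.

\begin{theorem}\label{thm:hard}
The problem $\textsc{Hold}_\gamma$ has the following complexity, where hardness refers to polynomial-time Turing reductions.
\begin{enumerate}
\item[\textbf{h)}] \textbf{Costly expiration:} For $\gamma\le1$, it is solvable in polynomial time.
\item[\textbf{i)}] \textbf{Cheap expiration, independent arrivals:} For $\gamma>1$, it is \#P-hard, even if $|Z|=1$.
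\item[\textbf{j)}] \textbf{Cheap expiration, common deadline:} For $\gamma>1$, it is \#P-hard, even if $|Z|=3$ and every arriving truck has deadline $T$.
\end{enumerate}
\end{theorem}

We use two known \#P-hard problems. The first is computing the permanent of a $0$--$1$ matrix~\cite{V}. The second is counting the vectors $\beta\in\{0,1\}^m$ with $v\cdot\beta\le t$, for positive integers $v_1,\dots,v_m,t$ in binary (see~\cite{DF}). Encoding the distribution of a random sum in an expected cost, as we do for j), is a known device in stochastic inventory control~\cite{H}.

\subsection{Measuring the Cost of One Truck}

Let $\gamma>1$, and let $m\ge2$ be the dimension of the counting problem. Our instances involve at most $(2m+1)\lceil\gamma\rceil$ trucks in total. Let $L$ be the least integer exceeding both this number and $\gamma/(\gamma-1)$. Then the station never fills, and $1<c<K=\gamma$. Put
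\[
q=\lceil K/c\rceil\in\{2,\dots,\lceil\gamma\rceil\},\qquad \sigma=K-(q-1)c\in(0,c].
\]

We use shifted costs and number the slots forward. A truck is \emph{due} in the slot at whose start its deadline is $2$. This is its last chance to be released, so we book an expiration in that slot. All due slots will precede slot $N$, so no terminal cost arises. The \emph{excess} of a set of waiting trucks is the optimal future cost with these trucks minus that of the empty station, in the same slot and environment.

We will also evaluate these instances at $\omega=0$. Three observations apply.
\begin{enumerate}
\item[(O1)] \emph{For $\omega\ge0$, removing trucks cannot raise the optimal cost, so releases may be taken to be full.} The smaller station can simulate the larger one and send all its trucks whenever the larger one releases. It always holds a subset of the trucks and never pays more.
\item[(O2)] \emph{For $\omega=0$, holding is optimal whenever no waiting truck is due.} Instead of releasing, hold, and release in the next slot if the station is then nonempty. This costs the same, loses no truck, and leaves the station empty after that slot. Now apply (O1).
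\item[(O3)] Call a run of consecutive slots with no arrivals and a constant environment a \emph{checkpoint}. \emph{For $\omega=0$, suppose $j$ waiting trucks are due during a checkpoint, and the others have excess $u$ after it. Then the excess of all these trucks before it is $\min\{K,jc+u\}$.} Indeed, not releasing adds $jc+u$. Releasing adds at least $K$, and exactly $K$ if done in the first slot.
\end{enumerate}

A \emph{schedule} consists of arrival laws for slots $q+2,\dots,N$, starting from a fixed environment, together with a deadline for one further truck. This truck, the \emph{probe}, may arrive in slot $2$. No other truck arrives before slot $q+2$. Let $\xi$ be the excess of the probe at the start of slot $3$ when $\omega=0$.

\begin{lemma}\label{lem:probe}
Suppose $T\ge q+2$ and $0\le\xi\le K$. With an oracle for $\textsc{Hold}_\gamma$, the number $\xi$ can be computed within $\epsilon$ in time polynomial in the size of the schedule and $\log(1/\epsilon)$. The queries use the environment and arrival laws of the schedule, and an independent arrival of the probe.
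\end{lemma}

\begin{proof}
For a rational $\tau\in(0,K)$, put $\omega=\min\{\epsilon/(2LN),\tau/q\}$ and $\eta=q\omega/\tau\in(0,1]$. Start with the $q$ deadlines $3,\dots,q+2$, and let the probe arrive with probability $\eta$.

Let $W^1$ and $W^0$ be the optimal costs from slot $3$ with only the probe present and with the station empty, respectively. Put $\xi'=\omega+W^1-W^0$. The waiting cost of any policy from slot $3$ lies between $0$ and $\omega L(N-2)$, so $|\xi'-\xi|\le\omega LN\le\epsilon/2$.

Suppose the controller holds in slot $1$, paying $q\omega$. It then either releases by slot $q+1$, paying $K$, or loses all $q$ trucks, paying $qc\ge K$. By (O1), the remaining cost is at least $W^0$. Releasing in slot $2$ attains these bounds, so $H_N=q\omega+K+W^0$.

Suppose instead that it releases in slot $1$. Comparing the two actions in slot $2$ gives $R_N=K+W^0+\eta\min\{K,\xi'\}$. Therefore
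\[
\Delta_N=\eta\bigl(\tau-\min\{K,\xi'\}\bigr).
\]
Thus $\Delta_N\le0$ implies $\xi\ge\tau-\epsilon/2$, and $\Delta_N\ge0$ implies $\xi\le\tau+\epsilon/2$. Bisection on $\tau$ completes the proof.
\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{\textit{h) Costly expiration.}}
Apply Property e). All table entries have a common denominator, namely $L$ times the product of the denominators of $\gamma$ and of the input numbers. Their bit lengths are therefore polynomial.

\medskip\noindent\textbf{\textit{i) Independent arrivals.}}
Let $A\in\{0,1\}^{m\times m}$ have row sums $r_1,\dots,r_m$, which we may assume positive. The schedule has a loading phase, followed by one-slot checkpoints
\[
I_1,\ I'_1,\ \dots,\ I_m,\ I'_m,\ I_{m+1}.
\]
The probe is due at $I_{m+1}$. The horizon ends one slot later, and $T=N$. The following arrivals occur independently, in distinct slots.
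\begin{itemize}
\item During loading, for each $j\le m$, there arrive $q-2$ trucks due at $I_j$.
\item During loading, for each row $i$, one truck arrives. It is due at $I_j$ with probability $A_{ij}/r_i$.
\item Between $I_j$ and $I'_j$ lie $q$ slots. In each, a truck due at $I'_j$ arrives with probability $1-\delta$, where $\delta=\sigma/(2qK)$.
\end{itemize}

Set $\omega=0$. By (O2), we may assume that the controller holds outside checkpoints. Suppose the loaded trucks due after $I'_j$, including the probe if present, have excess $u$ at that point. By (O3), their excess just after $I_j$ is
\[
\psi(u)=\E\bigl[\min\{K,cY+u\}-\min\{K,cY\}\bigr],\qquad Y\sim\mathrm{Bin}(q,1-\delta).
\]
The function $\psi$ is strictly increasing on $[0,K]$, because the term $Y=0$ is $\delta^qu$ and the other terms are nondecreasing. The term $Y=q$ vanishes, so $0\le\psi\le Kq\delta=\sigma/2$.

Let $X_j$ be the number of row trucks due at $I_j$. Given these numbers, the excess $u_j$ just before $I_j$ satisfies
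\[
u_j=\min\{K,\ (q-2+X_j)c+\psi(u_{j+1})\},
\]
where $u_{m+1}=c$ with the probe and $u_{m+1}=0$ without it. The number $\xi$ is the expected increase in $u_1$ caused by the probe.

If some $X_j\ge2$, then $u_j=K$ with or without the probe, so $u_1$ is unaffected. Otherwise, every $X_j$ equals $1$, an event of probability $\operatorname{per}(A)/\prod_ir_i$. On this event,
\[
u_j=(q-1)c+\psi(u_{j+1})<K\qquad(1\le j\le m),
\]
so the probe raises $u_1$ by a fixed amount $D\in(0,K)$. Hence
\[
\xi=D\,\frac{\operatorname{per}(A)}{\prod_i r_i}.
\]
The function $\psi$ is piecewise affine, with rational coefficients of polynomial length. So $D$ has polynomial length and is found by $2m$ evaluations of $\psi$. Lemma~\ref{lem:probe}, with $\epsilon=D/(3\prod_ir_i)$, now determines the integer $\operatorname{per}(A)$.

\medskip\noindent\textbf{\textit{j) Common deadline.}}
Let $B=\sum_iv_i$. For integers $0\le t\le B$, define
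\[
\Phi(t)=\sum_{\beta\in\{0,1\}^m}\max\{v\cdot\beta-t,0\}.
\]
For $t<B$, the difference $\Phi(t)-\Phi(t+1)$ counts the vectors with $v\cdot\beta>t$. It therefore suffices to compute $\Phi(t)$.

\smallskip\noindent\emph{Loading.}
Put $T=2q+2m(q+1)$ and $N=3T$. A truck that arrives in slot $l$ is due in slot $l+T-1$. In slots $q+2,\dots,2q-1$, there arrive $q-2$ trucks. They and the probe are due during the checkpoint $I_0=\{T+1,\dots,T+2q-2\}$.

For $1\le j\le2m$, let $I_j$ be the single slot $T+2q-2+j(q+1)$. Let $\beta_1,\dots,\beta_m$ be independent fair bits. For each $i$, one truck arrives so as to be due at $I_{2i-1}$ if $\beta_i=1$, and at $I_{2i}$ otherwise. These arrivals occur between slots $3q$ and $T-1$, hence before $I_0$.

\smallskip\noindent\emph{The burst.}
Consecutive checkpoints are separated by gaps of $q$ slots. In at most one gap, chosen independently of $\beta$, a \emph{burst} of $q$ trucks arrives. These trucks are due after $I_{2m}$, and there are no other arrivals. Let $S_j$ be the probability that no burst occurs before $I_j$. We set $S_0=1$ and
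\[
S_{2i}=\zeta\delta^{i-1},\qquad S_{2i-1}=S_{2i}+\mu v_i\qquad(1\le i\le m),
\]
where now
\[
\delta=\frac{K-c}{4K},\qquad \mu=\frac{\sigma\delta^m}{4cB},\qquad \zeta=\frac{\sigma/c-\mu t}{1+\delta+\dots+\delta^{m-1}}.
\]
Since $\delta<1/4$, $\sigma\le c$ and $m\ge2$, we have $\sigma/(2c)\le\zeta\le1/(1+\delta)$. Hence $\mu v_i\le\zeta\delta^m\le\delta S_{2i}$, and
\begin{equation}\label{eq:S}
S_{2i}\le S_{2i-1}\le(1+\delta)S_{2i}.
\end{equation}
It follows that $1\ge S_1\ge\dots\ge S_{2m}>0$, so these numbers define a law for the burst.

Three environment states suffice. During loading, the environment records whether the first slot of the current pair was used. Afterwards, it records whether the burst has not begun, is running, or is over.

\smallskip\noindent\emph{The excess.}
Set $\omega=0$; again the controller holds outside checkpoints. After a burst, the optimal future cost is exactly $K$, with or without the loaded trucks. Indeed, the burst alone costs at least $\min\{K,qc\}=K$, and one release clears the station.

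Let $X_j\in\{0,1\}$ be the number of loaded trucks due at $I_j$. Let $u_j$ be the excess just before $I_j$ of those due at $I_j$ or later, given that no burst has occurred. By (O3),
\[
u_j=\min\Bigl\{K,\ cX_j+\frac{S_{j+1}}{S_j}\,u_{j+1}\Bigr\}\qquad(1\le j\le 2m),
\]
where the last term is absent for $j=2m$. Each pair $I_{2i-1},I_{2i}$ has exactly one truck, so \eqref{eq:S} gives
\[
\frac c{S_j}\sum_{l\ge j}X_lS_l\le c\Bigl(1+\frac{(1+\delta)\delta}{1-\delta}\Bigr)\le c(1+3\delta)<K .
\]
By backward induction, $u_j$ equals the left-hand side. The excess of these $m$ trucks just after $I_0$ is therefore
\[
u=c\sum_{l=1}^{2m}X_lS_l=\sigma+c\mu(v\cdot\beta-t).
\]

Apply (O3) to $I_0$. With the probe, the excess before $I_0$ is
\[
\min\{K,(q-1)c+u\}=K+c\mu\min\{v\cdot\beta-t,0\}.
\]
Without the probe, it is $(q-2)c+u=K-c+c\mu(v\cdot\beta-t)$, as this is below $K$ by $\mu B<1$. Subtracting and averaging over $\beta$ gives
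\[
\xi=c-c\mu\,2^{-m}\,\Phi(t)\in[0,K].
\]
Lemma~\ref{lem:probe}, with $\epsilon=c\mu2^{-m}/3$, determines the integer $\Phi(t)$.
\end{proof}

\begin{remark}
By (O1), Properties i) and j) also hold when only full releases are allowed. The bisection in Lemma~\ref{lem:probe} works however ties are broken, so finding any optimal action is hard. Both reductions use time-varying laws and exponentially small cost differences, and they do not exclude efficient approximation.
\end{remark}

\section{Conclusion}\label{sec:concl}

When an expiration costs at least as much as dispatching a single truck, a switching curve in the number of trucks and the earliest deadline is optimal at every capacity. This holds with unequal deadlines, partial releases and observed, time-varying traffic conditions. In particular, the model of~\cite{G} can be solved exactly in polynomial time over its whole parameter range, and its optimal average cost has an explicit formula. For time-varying traffic, the problem becomes \#P-hard at every fixed rational $\gamma>1$.

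Several questions remain. Our reductions do not settle the complexity for $\gamma>1$ with i.i.d.\ arrivals, or with arrivals that are independent and also share a common deadline. It would also be useful to know which non-affine dispatch costs admit a similar state reduction.

\end{document}
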